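\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}

\title{A short proof of total variation recovery from Cartesian lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Poon states that an image with few, well separated jumps in each row and column can be recovered from few lines of its Fourier transform by minimizing anisotropic total variation. We give a short proof that includes the construction of the dual certificates. It quotes only Bernstein's inequality for trigonometric polynomials and Bernstein's scalar tail bound. The proof weakens the sampling condition and sharpens the bound on the image error. The printed theorem needs two corrections, to the frequency range and to the noise term of the gradient bound, and we give counterexamples to both printed forms.
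\end{abstract}

\section{Introduction}

Cand\`es, Romberg and Tao \cite{CRT} showed that total variation minimization recovers a piecewise constant signal from a few random Fourier coefficients. In magnetic resonance imaging, however, coefficients are acquired a line at a time, and mostly at low frequencies. Poon \cite{P16} gave a guarantee for this setting. The number of lines is governed by the number of jumps in a single row or column, and the range of frequencies by the distance between those jumps. The proof reduces the problem to one dimension and then quotes a lemma of \cite{P15}, which rests on two substantial arguments.

\paragraph{1. Interpolating separated signs.} One needs a low frequency polynomial that takes prescribed signs at the jumps and has modulus below one elsewhere. Cand\`es and Fernandez-Granda \cite{CF14} construct it through numerical estimates on a squared Fej\'er kernel and its first three derivatives.

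\paragraph{2. Passing to random frequencies.} This polynomial must then be rebuilt from the sampled frequencies. The arguments of \cite{TBSR,PKP} control the inverse of a random interpolation matrix, the values of a random polynomial away from the jumps, and its second derivative near them.

\subsection{This paper's contribution}

We carry out both steps, and the reduction, in Section \ref{sec:proof}. Three things make the proof short.
\begin{itemize}
\item We interpolate on the real line with the fixed kernels $K(t)=(\sin t/t)^4$ and $tK(t)$. The product rule supplies the estimates, and none of them depends on the bandwidth.
\item We use a single probabilistic estimate: subsampling changes a fixed polynomial little in the uniform norm. Iterating it gives exact interpolation, the bounds near and far from the jumps, and the size of the coefficients. No matrix concentration or injectivity estimate is needed.
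\item We bound the oscillation of the error along each row and column. The image bound and the gradient bound then follow from one inequality.
\end{itemize}
Section \ref{sec:remarks} compares our statement with the printed one. The counterexamples are in the appendix, and the proof does not use them.

\subsection{Related works -- dual certificates}

The reduction to rows and columns is due to Poon \cite{P16}. Interpolation with vanishing derivatives by a fourth power kernel, and the split into near and far regions, come from \cite{CF14}. Weighting the error by the squared distance to the support comes from \cite{CF13}. Tang et al.\ \cite{TBSR} treated random frequencies when the signs are also random.

Our iteration is a form of the golfing scheme of Gross \cite{G}; see also \cite{CP}. The closest argument is that of Poon, Keriven and Peyr\'e \cite{PKP}, who used golfing and a final exact correction to handle arbitrary signs, and further certificates to obtain local error bounds. They control three families of events and a random matrix, all of which are replaced here by \eqref{eq:event}. Our last step is the classical Gagliardo--Nirenberg argument, used for discrete images by Needell and Ward \cite{NW}. Holler and Wirth \cite{HW} study anisotropic total variation for continuous images, with all low frequencies observed.

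\subsection{Notation}

Indices of vectors and images lie in $\{1,\dots,N\}$ and are read modulo $N$. Put $[N]=\{-\lceil N/2\rceil+1,\dots,\lfloor N/2\rfloor\}$ and $I_M=\{-M,\dots,M\}$. For $z\in\C^N$ let
\[
(Az)_n=\sum_{k=1}^N z_ke^{-2\pi ink/N}\quad(n\in[N]),\qquad (Dz)_k=z_k-z_{k-1},\qquad \osc(z)=\max_{k,l}|z_k-z_l|.
\]
On $\C^{N\times N}$, the operator $\tilde A$ applies $A$ in both indices, $\tilde D_1$ applies $D$ to each column, $\tilde D_2$ applies $D$ to each row, and $\tilde D=(\tilde D_1,\tilde D_2)$. Coordinate projections are written $P_S$ and $\tilde P_\Delta$. Norms and signs are entrywise, with $\sgn 0=0$, and
\[
\nm z_{TV}=\nm{\tilde D_1z}_1+\nm{\tilde D_2z}_1,\qquad
\nm z_{TV,\Delta_1,\Delta_2}=\nm{\tilde P_{\Delta_1}\tilde D_1z}_1+\nm{\tilde P_{\Delta_2}\tilde D_2z}_1 .
\]
$\Unif(I,\mu)$ is the uniform distribution on the $\mu$-element subsets of $I$. The positive constants $c,C$ and those implied by $\lesssim$ are absolute. In a hypothesis, $\gtrsim$ refers to a sufficiently large constant.

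\section{Key concepts}

\begin{definition}[Sparsity]
The column cardinality of $\Delta\subset\{1,\dots,N\}^2$ is the largest number of its points in one column. Row cardinality is defined in the same way.
\end{definition}

\begin{definition}[Separation]
Let $M\ge2$ be an integer. A set $S\subset\{1,\dots,N\}$ has separation $2/M$ if distinct points of $S+N\Z$ are at least $2N/M$ apart. A vector has separation $2/M$ if its support does.
\end{definition}

Distance is cyclic, as in \cite[Definition 2.5]{P15}, because $D$ is periodic. We use two classical inequalities of Bernstein.
\begin{itemize}
\item[(B1)] A trigonometric polynomial $f(t)=\sum_{|\omega|\le\sigma}c_\omega e^{i\omega t}$ satisfies $\nm{f'}_\infty\le\sigma\nm f_\infty$.
\item[(B2)] Let $Y$ be the average of $\mu$ terms drawn without replacement from a finite list of complex numbers with moduli at most $U$ and mean square modulus at most $\sigma^2$. Then
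\[
\mathbb P(|Y-\mathbb EY|\ge\tau)\le4\exp\bigl(-c\mu\tau^2/(\sigma^2+U\tau)\bigr).
\]
\end{itemize}
For (B2), apply \cite[Proposition 1.4]{BM} to the real and imaginary parts.

\section{Main theorem}

Fix $x\in\C^{N\times N}$, sets $\Delta_1,\Delta_2\subset\{1,\dots,N\}^2$, and integers $s_i\ge1$ and $2\le M_i<N/2$. Assume that $\Delta_1$ has column cardinality at most $s_1$, and that $\tilde P_{\Delta_1}\sgn(\tilde D_1x)$ has $T_1$ distinct columns, each with separation $2/M_1$. Assume the same of the rows of $\Delta_2$ and $\tilde P_{\Delta_2}\sgn(\tilde D_2x)$, with $s_2,T_2,M_2$. Put
\[
s=\max\{s_1,s_2\},\qquad M_0=\min\{M_1,M_2\},\qquad \Theta=\max_{i=1,2}\frac{M_i}{N}\,|\Delta_i|^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$. For $i=1,2$, draw $\Omega_i\sim\Unif(I_{M_i},m_i)$ with
\begin{equation}\label{eq:samples}
m_i\gtrsim s_i\log(2s_i)\log(T_iM_i/\epsilon).
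\end{equation}
Put $\Omega=\{(0,0)\}\cup(\Omega_1\times[N])\cup([N]\times\Omega_2)$, $m=|\Omega|$ and $m_0=\min\{m_1,m_2\}$. With probability exceeding $1-\epsilon$, for all data $\xi=\tilde P_\Omega\tilde Ax+\eta$ with $\nm\eta_2\le\delta\sqrt m$, every solution $\hat x$ of
\begin{equation}\label{eq:min}
\min_{z\in\C^{N\times N}}\nm z_{TV}\quad\text{subject to}\quad\nm{\tilde P_\Omega\tilde Az-\xi}_2\le\delta\sqrt m
\end{equation}
satisfies
\begin{align}
\nm{\tilde D(x-\hat x)}_2&\lesssim\frac{N^2}{M_0^2}\Bigl(\Theta\,(m_0N)^{-1/2}\sqrt m\,\delta+\nm x_{TV,\Delta_1^c,\Delta_2^c}\Bigr),\label{eq:err1}\\
\nm{x-\hat x}_2&\lesssim\frac{N^2}{M_0^2}\Bigl((m/m_0)^{1/2}\sqrt s\,\delta+\nm x_{TV,\Delta_1^c,\Delta_2^c}\Bigr).\label{eq:err2}
\end{align}
If $\Omega_i=I_{M_i}$ for $i=1,2$, the conclusion holds surely and \eqref{eq:samples} is not needed.
\end{theorem}

\subsection{Remarks on the main result}\label{sec:remarks}

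\paragraph{What is stronger:} Theorem 3.1 of \cite{P16} assumes
\begin{equation}\label{eq:old}
m_i\gtrsim s_i\log(T_is_i/\epsilon)\log(T_iM_i/\epsilon),\qquad s_i\log(T_is_i/\epsilon)\ge\log(T_iM_i/\epsilon).
\end{equation}
The second condition forces $s_i\ge2$, and the first then implies \eqref{eq:samples}. The image bound in \cite{P16} is \eqref{eq:err2} with an extra factor $\sqrt s$ on the last term.

\paragraph{The frequency range:} The printed theorem draws $\Omega_i$ from $[M_i]$, which is half as wide as $I_{M_i}$. The one dimensional result that it extends pairs separation $2/M$ with $I_M$; see \cite[Theorem 1.1]{P16} and \cite[Theorem 2.6]{P15}. We follow that result. With $[M_i]$, even noiseless recovery can fail (Proposition \ref{prop:band}).

\paragraph{The noise term of the gradient bound:} The printed bound is \eqref{eq:err1} without $\Theta$, so we recover it whenever $\delta=0$ or $\Theta\lesssim1$. In general it is false, and no function of $s$ can replace $\Theta$ (Proposition \ref{prop:noise}). A corresponding factor $1+L$ appears in \cite[Proposition 4.2]{P16} and is lost in passing to the theorem. There $L^2$ bounds a sum over all columns or rows, so the certificates used give $L\lesssim\max_i|\Delta_i|^{1/2}$. Thus \eqref{eq:err1} is at least as strong as the bound that argument yields. We do not claim that $\Theta$ is optimal.

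\section{Proof}\label{sec:proof}

We first work in one dimension. Fix $2\le M<N/2$ and a nonempty set $S$ with separation $2/M$. Until the proof of Theorem \ref{thm:main}, write $s=|S|\le M/2$. Place the index $k$ at the point $t_k=\pi Mk/(2N)$, and set
\[
\Lambda=\{t_k:k\in S+N\Z\},\qquad w(t)=\min\{1,\operatorname{dist}(t,\Lambda)^2\}.
\]
The points of $\Lambda$ are at least $\pi$ apart. Let $\mathcal T$ be the space of polynomials $f=\sum_{n\in I_M}\hat f(n)e_n$, where $e_n(t)=e^{4int/M}$, so that $e_n(t_k)=e^{2\pi ink/N}$. By (B1), $\nm{f'}_\infty\le4\nm f_\infty$ on $\mathcal T$. The $L^1$ and $L^2$ norms are averages over the period $\pi M/2$.

Let $K(t)=(\sin t/t)^4$, and let $V$ consist of the functions
\begin{equation}\label{eq:V}
v(t)=\sum_{\lambda\in\Lambda}\bigl(a_\lambda+b_\lambda(t-\lambda)\bigr)K(t-\lambda),\qquad \nm v_V=\max_\lambda\,(|a_\lambda|+3|b_\lambda|),
\end{equation}
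whose complex coefficients have period $\pi M/2$ in $\lambda$. The next proof shows that $v$ determines its coefficients. Both $K$ and $tK$ are $O((1+|t|)^{-3})$ and have Fourier transforms supported in $[-4,4]$. Hence $V\subset\mathcal T$, and
\begin{equation}\label{eq:norms}
\nm v_\infty\lesssim\nm v_V,\qquad \nm v_{L^1}\lesssim\frac sM\nm v_V,\qquad \nm v_{L^2}^2\le\nm v_\infty\nm v_{L^1}\lesssim\frac sM\nm v_V^2.
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interp}\leavevmode
\begin{itemize}
\item[(i)] There are a linear map $H:\mathcal T\to V$ and an absolute constant $C_0$ such that $\nm{Hf}_V\le C_0\nm f_\infty$ and $|f-Hf|\le C_0\nm f_\infty\,w$ on $\R$.
\item[(ii)] Given $(u_k)_{k\in S}$ with $|u_k|\le1$, there is $q\in V$ with $q(t_k)=u_k$ on $S$, $\nm q_V\le2$, and $|q|\le1-w/100$ on $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi(y)=(a+by)K(y)=(ay^{-4}+by^{-3})\sin^4y$ and $r=1/|y|$. The first two derivatives of $\sin^4y=(3-4\cos2y+\cos4y)/8$ are bounded by $3/2$ and $4$, so
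\begin{gather*}
|\varphi|\le r^3\bigl(r|a|+|b|\bigr),\qquad |\varphi'|\le r^3\bigl((\tfrac32r+4r^2)|a|+(\tfrac32+3r)|b|\bigr),\\
|\varphi''|\le r^3\bigl((4r+12r^2+20r^3)|a|+(4+9r+12r^2)|b|\bigr).
\end{gather*}
Translate any given point of $\Lambda$ to $0$, and write \eqref{eq:V} as $v=(a_0+b_0t)K+E$. For $|t|\le\pi/4$, separation gives $\sum_{\lambda\ne0}|t-\lambda|^{-3}\le\sum_{k\ne0}|t-k\pi|^{-3}$. The last sum is even and convex in $t$. It equals $2\zeta(3)/\pi^3<0.078$ at $0$, and $(56\zeta(3)-64)/\pi^3<0.107$ at $\pi/4$. Using $r\le1/\pi$ at $t=0$ and $r\le4/(3\pi)$ for $|t|\le\pi/4$, we obtain
\begin{equation}\label{eq:E}
|E(0)|\le0.026\nm v_V,\qquad|E'(0)|\le0.069\nm v_V,\qquad|E''(t)|\le0.6\nm v_V\quad(|t|\le\pi/4).
\end{equation}
Now $v(0)=a_0+E(0)$ and $v'(0)=b_0+E'(0)$. In the norm of \eqref{eq:V}, the map $(a_\lambda,b_\lambda)_\lambda\mapsto(v(\lambda),v'(\lambda))_\lambda$ is therefore within $0.026+3\cdot0.069=0.233$ of the identity. So it has an inverse, of norm at most $1.31$.

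(i) Let $Hf\in V$ have the same values and derivatives as $f$ on $\Lambda$. By (B1), $\nm{Hf}_V\lesssim\nm f_\infty$. By \eqref{eq:norms} and (B1), both $f-Hf$ and its second derivative are $O(\nm f_\infty)$. Since $f-Hf$ has double zeros on $\Lambda$, Taylor's formula gives the claim.

(ii) Let $q\in V$ have values $u_k$ and zero derivatives on $\Lambda$. Then $\nm q_V\le1.31$. At a node, again placed at $0$ and with prescribed value $u$, \eqref{eq:E} gives $|u-a_0|\le0.035$ and $|b_0|\le0.091$. Moreover,
\[
q(t)=uK(t)+(u-a_0-b_0t)(1-K(t))+\bigl(E(t)-E(0)-E'(0)t\bigr).
\]
For $|t|\le\pi/4$ we have $K(t)\le e^{-2t^2/3}\le1-t^2/2$, and so
\[
|q(t)|\le K(t)+0.12\,(1-K(t))+0.4\,t^2\le1-0.04\,t^2.
\]
If instead $\operatorname{dist}(t,\Lambda)\ge\pi/4$, use $K\le64/\pi^4$ and $|yK(y)|\le1$ for the nearest node. The $k$-th nearest of the remaining nodes is at distance at least $k\pi/2$. Hence
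\[
|q(t)|\le1.035\Bigl(\frac{64}{\pi^4}+\frac{16\zeta(4)}{\pi^4}\Bigr)+0.091\Bigl(1+\frac{8\zeta(3)}{\pi^3}\Bigr)<0.99.\qedhere
\]
\end{proof}

\begin{lemma}[Subsampling]\label{lem:sub}
Let $\gamma\in(0,1)$ and $\Sigma\sim\Unif(I_M,\mu)$, with $\mu\gtrsim s\log(2s)\log(M/\gamma)$. Fix $f\in V$ with $\nm f_V\le2$. With probability exceeding $1-\gamma$, some $p\in\operatorname{span}\{e_n:n\in\Sigma\}$ satisfies
\[
|f-p|\le w/200\ \text{ on }\R,\qquad\nm p_{L^2}\lesssim\sqrt{s/\mu}.
\]
If $\Sigma=I_M$, this holds surely, without the lower bound on $\mu$.
\end{lemma}

\begin{proof}
If $\Sigma=I_M$, take $p=f$ and use \eqref{eq:norms}.

\emph{One batch.} For $\Sigma'\sim\Unif(I_M,\mu')$, put $Rv=\frac{2M+1}{\mu'}\sum_{n\in\Sigma'}\hat v(n)e_n$. Fix $v\in V$ with $\nm v_V=1$. Then $Rv(t)$ is a sample average of the numbers $(2M+1)\hat v(n)e_n(t)$. Their mean is $v(t)$, and by \eqref{eq:norms} their moduli and their mean square are $O(s)$. By (B1), the uniform norm on $\mathcal T$ is at most twice the maximum over $7M$ equally spaced points of a period. Applying (B2) at these points shows that
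\begin{equation}\label{eq:event}
\nm{v-Rv}_\infty\le\frac{\nm v_V}{1200\,C_0}
\end{equation}
fails with probability at most $28Me^{-c\mu'/s}$. By scaling, this is true of every fixed $v\in V$. Since $R$ is a multiple of an orthogonal projection, \eqref{eq:event} also implies
\begin{equation}\label{eq:energy}
\nm{Rv}_{L^2}^2=\frac{2M+1}{\mu'}\ip{Rv}{v}_{L^2}\le\frac{2M+1}{\mu'}\nm{Rv}_\infty\nm v_{L^1}\lesssim\frac s{\mu'}\nm v_V^2.
\end{equation}

\emph{Iteration.} Let $J=\lceil\log_2(4s)\rceil$. Draw independent batches of sizes $\mu_j=\lfloor\frac\mu2\max\{2^{-j},1/J\}\rfloor$, $1\le j\le J$, with operators $R_j$. The sizes sum to at most $\mu$. Complete the union of the batches at random to a set of size $\mu$. This set is uniform by symmetry, so we may take it to be $\Sigma$. Define linear maps on $V$ by
\[
\Pi_0=\mathrm{Id},\qquad\Pi_j=H(\mathrm{Id}-R_j)\Pi_{j-1},\qquad Q=\sum_{j=1}^JR_j\Pi_{j-1}.
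\]
Every $Qv$ has its frequencies in $\Sigma$, and telescoping gives
\[
\mathrm{Id}-\Pi_J-Q=\sum_{j=1}^J(\mathrm{Id}-H)(\mathrm{Id}-R_j)\Pi_{j-1}.
\]
Let $\mathcal B$ be the coordinate basis of $V$ from \eqref{eq:V}, with its $2s$ elements scaled to norm one. As $R_j$ is independent of $\Pi_{j-1}$, \eqref{eq:event} holds for $R_j$ and $\Pi_{j-1}v$, for all $j$ and all $v\in\mathcal B\cup\{f\}$, except with probability at most
\[
28MJ(2s+1)e^{-c\mu/(sJ)}<\gamma.
\]
For these $v$, Lemma \ref{lem:interp}(i) gives $\nm{\Pi_jv}_V\le2^{-j}\nm v_V$. Summing geometric series, with \eqref{eq:energy} and $\mu_j\ge2^{-j-2}\mu$ for the last bound, we get
\begin{equation}\label{eq:three}
\nm{\Pi_Jv}_V\le\frac{\nm v_V}{4s},\qquad|(\mathrm{Id}-\Pi_J-Q)v|\le\frac{\nm v_V}{600}\,w,\qquad\nm{Qv}_{L^2}\lesssim\sqrt{\frac s\mu}\,\nm v_V.
\end{equation}

\emph{Removing the remainder.} The coordinates of any $v\in V$ in $\mathcal B$ have $\ell^1$ norm at most $s\nm v_V$, so $\nm{\Pi_J}\le1/4$. Thus $f_1=(\mathrm{Id}-\Pi_J)^{-1}\Pi_Jf$ has norm at most $1/s$, and its coordinates have $\ell^1$ norm at most one. Put $p=Q(f+f_1)$. Then $f-p=(\mathrm{Id}-\Pi_J-Q)(f+f_1)$, and both claims follow from \eqref{eq:three} by linearity.
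\end{proof}

\begin{proposition}[One row or column]\label{prop:line}
Let $u\in\C^N$ be unimodular on $S$ and zero elsewhere, and let $\Sigma$ be as in Lemma \ref{lem:sub}. With probability exceeding $1-\gamma$, and surely if $\Sigma=I_M$, all $y,h\in\C^N$ with $P_S\sgn(Dy)=u$ satisfy
\begin{equation}\label{eq:line}
c\,\frac{M^2}{N^2}\osc(h)\le\nm{D(y+h)}_1-\nm{Dy}_1+2\nm{P_{S^c}Dy}_1+C\,\frac MN\sqrt{\frac s\mu}\,\nm{P_\Sigma Ah}_2.
\end{equation}
\end{proposition}

For empty $S$, \eqref{eq:line} holds by the triangle inequality.

\begin{proof}
Let $q$ and $q_l$ be the interpolants from Lemma \ref{lem:interp}(ii) of $u$ and of the indicator of $S\cap\{1,\dots,l\}$. These are at most $s+1\le M$ distinct nonzero functions, so we may apply Lemma \ref{lem:sub} to all of them, with $\gamma/M$ in place of $\gamma$. Write
\[
g=Dh,\qquad\ip gf=\sum_kg_k\overline{f(t_k)},\qquad W=\sum_kw(t_k)|g_k|,\qquad\nu=\frac MN\sqrt{\frac s\mu}\,\nm{P_\Sigma Ah}_2.
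\]
For $n\in I_M$ we have $|(Ag)_n|=|1-e^{-2\pi in/N}|\,|(Ah)_n|\le2\pi(M/N)|(Ah)_n|$. By the Cauchy--Schwarz inequality, each approximant $p$ from Lemma \ref{lem:sub} has $|\ip gp|\lesssim\nu$. Therefore
\begin{equation}\label{eq:pair}
|\ip gf|\le C\nu+W/200\qquad\text{for }f\in\{q,q_1,\dots,q_N\}.
\end{equation}
Let $\mathcal E$ be the sum of the first three terms on the right of \eqref{eq:line}. Estimating entry by entry, and then using $|q|\le1-w/100$,
\[
\mathcal E\ge\Re\sum_{k\in S}g_k\bar u_k+\sum_{k\notin S}|g_k|\ge\Re\ip gq+\frac W{100}\ge\frac W{200}-C\nu.
\]
Next, $h_l-h_N=\sum_{k\le l}g_k$ differs from $\ip g{q_l}$ by at most $2\sum_{k\notin S}|g_k|$. Since $w(t_k)\ge M^2/N^2$ for $k\notin S$, \eqref{eq:pair} gives $(M/N)^2\osc(h)\lesssim W+\nu$. Now insert $W\le200(\mathcal E+C\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:line} to the $T_1$ column patterns and the $T_2$ row patterns, with $\Sigma=\Omega_i$ and $\gamma=\epsilon/(2T_i)$. All the conclusions hold together with probability exceeding $1-\epsilon$, and surely if $\Omega_i=I_{M_i}$.

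Let $h=\hat x-x$, so that $\nm{\tilde P_\Omega\tilde Ah}_2\le2\delta\sqrt m$. By Parseval's identity in the second index, the columns $h^j$ of $h$ satisfy
\[
\sum_j\nm{P_{\Omega_1}Ah^j}_2^2=N^{-1}\nm{\tilde P_{\Omega_1\times[N]}\tilde Ah}_2^2\le4\delta^2m/N,
\]
and likewise for the rows. Let $\alpha_j$ and $\beta_k$ be the oscillations of column $j$ and row $k$ of $h$, with sums $\alpha$ and $\beta$. Add \eqref{eq:line} over all columns and rows, taking $y$ to be the corresponding column or row of $x$. The first two terms sum to $\nm{\hat x}_{TV}-\nm x_{TV}\le0$. The support sizes in direction $i$ sum to at most $|\Delta_i|$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:osc}
\alpha+\beta\lesssim\frac{N^2}{M_0^2}\Bigl(\Theta\,(m_0N)^{-1/2}\sqrt m\,\delta+\nm x_{TV,\Delta_1^c,\Delta_2^c}\Bigr).
\end{equation}
Let $\bar h$ be the constant image with the same mean as $h$. The difference $|h_{k,j}-h_{k',j'}|$ is at most $\alpha_j+\beta_{k'}$, and also at most $\beta_k+\alpha_{j'}$. Average each bound over $(k',j')$ and multiply them:
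\[
\nm{h-\bar h}_2^2\le\sum_{k,j}(\alpha_j+\beta/N)(\beta_k+\alpha/N)=(\alpha+\beta)^2.
\]
Since $\nm{\tilde Dh}_2\le\sqrt8\,\nm{h-\bar h}_2$, \eqref{eq:osc} gives \eqref{eq:err1}. It also gives \eqref{eq:err2}, because $\Theta\le\sqrt{sN}$ and $\nm{\bar h}_2=|(\tilde Ah)_{0,0}|/N\le2\delta\sqrt{m/m_0}$.
\end{proof}

\section{Conclusion}

Recovery from Cartesian lines follows from one interpolation operator, one scalar concentration estimate, and a bound on the oscillation of the error along each row and column. The best possible noise factor in the gradient bound remains undetermined: it is at most $\Theta$, and it is not bounded in terms of $s$.

\appendix
\section{Counterexamples to the printed statement}

The examples below satisfy \eqref{eq:old}, whatever its implied constant, and have $\nm x_{TV,\Delta_1^c,\Delta_2^c}=0$.

\begin{proposition}\label{prop:noise}
Let $M_1=M_2=N/4$, and consider the ratio $\mathcal Q=\nm{\tilde D(x-\hat x)}_2/((m_0N)^{-1/2}\sqrt m\,\delta)$.
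\begin{itemize}
\item[(a)] $\mathcal Q$ can be arbitrarily large when $\Omega_1=\Omega_2=I_{N/4}$.
\item[(b)] There are instances with random lines, $s=2$ and $N\to\infty$ in which, with probability exceeding $\epsilon$, some admissible noise and some minimizer give $\mathcal Q\gtrsim N^{1/12}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $P$, $P_1$ and $P_2$ be the orthogonal projections onto the images with frequencies in $\Omega$, $\Omega_1\times[N]$ and $[N]\times\Omega_2$. Suppose that real images $x,\hat x,\phi$ satisfy
\begin{equation}\label{eq:crit}
P\phi=\phi,\qquad|\ip z\phi|\le\nm z_{TV}\ \text{ for all }z,\qquad\ip{\hat x}\phi=\nm{\hat x}_{TV}<\ip x\phi.
\end{equation}
Choose
\[
r\ge\frac{\nm{P(x-\hat x)}_2^2\,\nm\phi_2}{2\ip{x-\hat x}\phi},\qquad\xi=\tilde A\bigl(P\hat x+r\phi/\nm\phi_2\bigr),\qquad\delta\sqrt m=Nr.
\]
Then $\hat x$ is feasible for \eqref{eq:min}, and expanding the square shows that $x$ is too. Every feasible $z$ has $\nm z_{TV}\ge\Re\ip z\phi\ge\ip{\hat x}\phi$. So $\hat x$ is a minimizer, and $\mathcal Q=\sqrt{m_0/N}\,\nm{\tilde D(x-\hat x)}_2/r$.

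Let $32$ divide $N$. For a set $Z$ of columns, let $G$ be the set of pixels $(k,j)$ with $j\in Z$ and $k+j$ even. Define $\phi_Z$ by
\[
\ip z{\phi_Z}=\sum_{v=(k,j)\in G}i^{k+j}\sum_{v'\text{ adjacent to }v}(z_v-z_{v'}).
\]
Then $\nm{\phi_Z}_2\lesssim\sqrt{N|Z|}$. A shift by two rows changes the sign of $\phi_Z$, so its frequencies lie in $\{\pm N/4\}\times[N]$. We take $\phi=\phi_Z+\tilde D_1^*\rho$, where $\rho=P_1\rho$ vanishes on the columns $Z$ and $\nm\rho_\infty\le1$. No pair of adjacent pixels is used twice, so the first two conditions of \eqref{eq:crit} hold when $\pm N/4\in\Omega_1$. The argument also allows complex $\rho$, provided $\ip x\phi$ is real.

For $d\ll N$, let $X_d$ be the indicator of the union of the squares $(16a,16b)+\{5,\dots,12\}^2$, where $0\le b<N/32$ and $b\le a<b+d$. The image $x$ will be a multiple of $X_d$, with $\Delta_i=\supp\tilde D_ix$. Its jumps are at least $8=2N/M_i$ apart, $s_i=2d$, and $N/32\le T_i\le N$.

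(a) The function $(1-z)^{-1/2}$ maps the unit disc into $\{|\Im z|<\Re z\}$ and is not square integrable on the circle. Dilating it and truncating its Taylor series gives a polynomial $\Phi$ with $\Phi(0)=1$, with $|\Im\Phi|<\Re\Phi$ on the circle, and with $B=\nm\Phi_{L^2}$ as large as we wish. Put $f(k)=\Re(i^k\Phi(e^{2\pi ik/n}))$, where $n>4\deg\Phi$ is a multiple of $4$ so large that $i^kf(k)>|f(k\pm1)|$ for all even $k$. Next take $d$ large, and then $N$ a large multiple of $32n$.

Let $Z=\{3N/4+1,\dots,3N/4+d\}$. Set $\hat x_{k,j}=f(k+j)$ if $(k,j)$ lies in $G$ or has all four neighbours in $G$, and $\hat x_{k,j}=0$ otherwise. Every nonzero difference of $\hat x$ occurs in $\ip{\hat x}{\phi_Z}$ as its absolute value, so $\ip{\hat x}{\phi_Z}=\nm{\hat x}_{TV}$. The frequencies of $f$ lie in $[1/4,3/4]$ modulo $1$, so $\nm{\tilde D_1\hat x}_2^2\ge(d-2)NB^2$.

Outside two columns, $\hat x$ equals $\cos(\pi(k+j)/2)1_Z(j)$ plus a fixed combination of images $e^{2\pi i\theta(k+j)}1_Z(j)$, where $\theta\in\frac1n\Z$ and $1/4<\theta<3/4$. Each of these is annihilated by $P_1$. The Fourier coefficients of its rows on $I_{N/4}$ are geometric sums bounded by $n$, so its image under $P_2$ has norm at most $n\sqrt N$. Hence $\nm{P\hat x}_2\le\sqrt{Nd}+O_{\Phi,n}(\sqrt N)\le2\sqrt{Nd}$.

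Let the columns of $\rho$ be the interpolants $(q(t_k))_k$ of the columns of $\tilde D_1X_d$ from Lemma \ref{lem:interp}(ii), with zero for zero columns. Then $\ip{X_d}\phi=Nd/2$, and $\nm\phi_2\lesssim\sqrt{Nd}$ by \eqref{eq:norms}. In particular $\ip{\hat x}\phi=\ip{P\hat x}\phi\lesssim Nd$. Thus $x=CX_d$, for a large absolute $C$, has $\ip{x-\hat x}\phi\ge Nd$ and $\nm x_2\lesssim\sqrt{Nd}$. We may take $r\lesssim\sqrt{Nd}$, which gives $\mathcal Q\gtrsim B$ for large $B$.

(b) Let $n$ be a large power of $4$, and put $N=n^3$, $m_1=m_2=\mu=n^{3/2}$ and $\epsilon=\exp(-n^{2/3})$. Consider the event
\[
\Omega_1\cap n\Z=\{\pm N/4\},\qquad\Omega_2\cap n\Z=\emptyset,\qquad\sum_{l\in\Omega_1}\sin^2(8\pi l/N)\ge\mu/4.
\]
For independent $\Omega_1,\Omega_2$, the first two conditions have probability at least $N^{-2}(1-2/n)^{2\mu}$. Given them, the sum is at most $\mu$ and has mean $(1/2-o(1))\mu$, so the third has probability at least $1/4$. The event therefore has probability exceeding $\epsilon$.

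On this event take $Z=n^2\Z$, $\hat x=1_{Z\times Z}$, $x=\mu^{-1/2}X_1$ and $\rho=\frac N{2\mu}P_1\tilde D_1X_1$. Then $\nm\rho_\infty\le1$, and $\nm{P_1\tilde D_1X_1}_2^2$ equals the sum above. Hence
\[
\nm\phi_2\lesssim n^{9/4},\qquad\ip x\phi\ge n^{9/4}/8,\qquad\ip{\hat x}\phi=\nm{\hat x}_{TV}=4n^2.
\]
The transform $\tilde A\hat x$ equals $n^2$ on $(n\Z)^2$ and vanishes elsewhere. Only $2n^2+1$ of these points are sampled, so $\nm{P\hat x}_2\lesssim1$. The rows and columns of $X_1$ have Fourier coefficients bounded by $8$, so $\nm{Px}_2\lesssim1$. We may thus take $r\lesssim1$. As $\nm{\tilde D_1(x-\hat x)}_2\ge n$, we get $\mathcal Q\gtrsim n^{1/4}$.
\end{proof}

With the range $[M]$, the separation $2/M$ is the reciprocal of the cutoff frequency. Ferreira Da Costa and Dai \cite{FD} showed that recovery can fail at separations asymptotically close to this value. We need failure at the value itself.

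\begin{proposition}\label{prop:band}
If $I_{M_i}$ is replaced by $[M_i]$, then \eqref{eq:err1} and \eqref{eq:err2} fail even for $\delta=0$.
\end{proposition}

\begin{proof}
Suppose that one of them holds. Let $\Lambda=\{\pm(k+2/3):k=0,1,\dots\}$, and fix a finite nonempty $F\subset\Lambda$. For large even $M$, put $N=3M^2$, $M_1=M_2=m_1=M$, $m_2=M/2$ and $\epsilon=1/4$. Choose $y\in\R^N$ with jumps exactly at the indices $6M\lambda$, where $\lambda\in\Lambda$ and $|\lambda|\le\log M$. Make the jumps upward for $\lambda\in F$ and downward otherwise. Let every column of $x$ equal $y$, let $\Delta_1=\supp\tilde D_1x$, and let $\Delta_2$ be its transpose.

Since $0\notin\Omega_2$ with probability $1/2$, $x$ is a minimizer for some such $\Omega_2$. Comparing with other images whose columns are equal, we see that $Dy$ minimizes the $\ell^1$ norm among vectors with the same Fourier coefficients on $[M]$. By duality, some polynomial with frequencies in $[M]$ is bounded by one on the grid and interpolates the signs of the jumps. In the variable $t=k/(6M)$ it has exponential type at most $2\pi$, and by (B1) it is bounded by $1+o(1)$ on $\R$. Take its real part, add one and halve. As $M\to\infty$, Montel's theorem yields an entire function $f_F$ with
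\[
|f_F(z)|\le e^{2\pi|\Im z|},\qquad0\le f_F\le1\ \text{ on }\R,\qquad f_F=1_F\ \text{ on }\Lambda.
\]
In particular $f_F'=0$ on $\Lambda$.

The even function $U(z)=\Gamma(2/3+z)^2\Gamma(2/3-z)^2$ has double poles on $\Lambda$, with principal parts $U_\lambda$. The reflection formula and Stirling's formula give $|U(z)|\lesssim|z|^{2/3}e^{-2\pi|\Im z|}$ on the circles $|z|=k+1/6$. So the entire function $f_FU-\sum_{\lambda\in F}U_\lambda$ is constant. Letting $z\to\infty$ along $\R$ shows that the constant is nonnegative. Thus
\[
\sum_{\lambda\in F}U_\lambda\le f_FU\le U\quad\text{on }\R\setminus\Lambda,\text{ for every finite }F.
\]
The integral of $U(z)/(z-t)$ over the same circles is $O(k^{-1/3})$, so $U(t)=\lim_k\sum_{|\lambda|<k}U_\lambda(t)$. Taking $F=\{\lambda:|\lambda|<k\}\setminus\{2/3\}$, we conclude that $U_{2/3}\ge0$ on $\R\setminus\Lambda$. But the residue of $U$ at $2/3$ is $2\Gamma(4/3)^2(\psi(4/3)-\psi(1))>0$, where $\psi=\Gamma'/\Gamma$. Hence $U_{2/3}(t)<0$ for large negative $t$, a contradiction.
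\end{proof}

\end{document}
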